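# How Fast Can BART-Based Shapley Effects Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horiguchi and Pratola showed that Shapley effects computed from a Bayesian Additive Regression Trees (BART) posterior contract at least as fast as the regression function itself. For $\alpha$-Hölder functions of $d$ inputs, that rate is $(\log n/n)^{\alpha/(2\alpha+d)}$. This article studies how far the rate can be improved in the worst case over a Hölder ball. The setting has a random design, $d\ge2$, any fixed number of trees, bounded step heights, and a regular cutpoint grid with $b$ intervals per axis, where $b$ is at most polynomial in $n$.

Under geometric splitting probabilities, the rate cannot be improved at all if the input density may vary with $n$ in an arbitrarily small neighborhood of the uniform density. Under uniform inputs, BART's original splitting probabilities, and $1/2\le\alpha\le1$, the rate is $b^{-2\alpha}+(b^{d-1}/n)^{1/2}$ up to logarithms whenever $b\lesssim n^{1/(2\alpha+d-1)}$, and finer grids have exponent at most $\alpha/(2\alpha+d-1)$. In that setting the best exponent over all grids is exactly $2\alpha/(4\alpha+d-1)$, which is always smaller than the exponent of a simple U-statistic.

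## 1 Introduction

Shapley effects (Owen, 2014; Song et al., 2016) divide the variance of a function's output among its inputs. When the function is seen only through noisy observations, a common strategy is to fit a metamodel and report the metamodel's Shapley effects. Horiguchi and Pratola (2023) do this with BART (Chipman et al., 2010). Their Corollary 1 uses a Lipschitz inequality to transfer the $L^2$ contraction rate of Jeong and Ročková (2023) to the Shapley effects.

One might expect this transfer to be wasteful. A Shapley effect is a quadratic functional, and such functionals can be estimated much faster than the function itself (Bickel and Ritov, 1988; Laurent, 1996). The question is how much of this gain the BART posterior achieves.

Earlier work points in both directions. Ročková (2019) proves Bernstein–von Mises theorems for linear functionals under tree priors, including an adaptive theorem for one input and a self-similar truth. On the other hand, adaptive priors can bias functionals (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015), and Yiu et al. (2023) and Breunig et al. (2025) correct BART posteriors for this reason. Lower bounds for tree methods include those of Tan et al. (2021) for single trees and Castillo and Ročková (2021) for Bayesian CART in supremum norm. Heo and Jeong (2026) derive a lower bound for BART by controlling the posterior number of leaves, a step that is also used here. We know of no earlier matching bounds for the rate of a smooth functional under BART when that rate is polynomially slower than $n^{-1/2}$.

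This article gives such bounds for any fixed number of trees, bounded step heights, and regular cutpoint grids. All rates are worst-case rates over a Hölder ball.

- With weakly dependent inputs whose law may vary with $n$, and geometric splitting probabilities, the rate of Horiguchi and Pratola is sharp, including its logarithm.
- With uniform inputs, no grid attains the rate $n^{-1/2}$. On sufficiently fine grids, the worst-case coverage of equal-tailed credible intervals tends to zero.
- With uniform inputs, $\alpha\ge1/2$, and the original splitting probabilities, a matching upper bound holds up to an explicit grid resolution. This identifies the best exponent over all grids.

The lower bounds come from one construction. Given $T$ trees, we place $T$ faint oscillations with different aspect ratios in the regression function. A forest of affordable size must devote a separate tree to each oscillation at almost every point. No tree is then available for one further wave, and we arrange for the Shapley effect to depend on that wave to first order.

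Section 2 fixes the model and the prior. Section 3 states the results, Section 4 compares the exponents, and Section 5 describes what remains open. All proofs are in the Supplementary Material.

## 2 Review

Fix $d\ge2$ and $\alpha\in(0,1]$. The data $\mathcal D_n$ are $n$ independent observations from the random-design model

$$Y_i=f_0(X_i)+\varepsilon_i,\qquad X_i\sim\pi,\qquad \varepsilon_i\sim N(0,\sigma_0^2),$$

with $\varepsilon_i$ independent of $X_i$. The input law $\pi$ is known and has a density on $[0,1]^d$ with values in $[1/2,3/2]$. The regression function lies in

$$\mathcal H^\alpha=\Big\{f:\ \|f\|_\infty\le1,\ \ |f(x)-f(y)|\le\sum_{i=1}^d|x_i-y_i|^\alpha\Big\}.$$

This is the simplest case of the class used by Horiguchi and Pratola, with one isotropic piece and no additional inert inputs. We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2(\pi)$, and drop the subscript for the uniform law.

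### 2.1 BART

A *forest* is a sum of $T$ regression trees, where $T\ge1$ is fixed. Let $K$ denote its total number of leaves. The prior is as follows.

**(B1)** The cutpoints on each axis are the multiples of $1/b$. Here $b=b_n$ is a power of two with $2\le b\le n^{a_0}$ for a constant $a_0$. The $b^d$ cubes of this grid are called *cells*.

**(B2)** A probability vector $\eta$ on the $d$ coordinates has a fixed Dirichlet distribution (Linero, 2018). Given $\eta$, the trees grow independently. A node at depth $\ell$ attempts to split with probability $q_\ell$. It draws a coordinate from $\eta$ and then a uniform cutpoint from the interior of that side, remaining a leaf if there is none. For constants $\nu\in(0,1)$ and $\gamma>0$, we consider

$$q_\ell=\nu^{\ell+1}\quad(\textit{geometric})\qquad\text{or}\qquad q_\ell=\nu(1+\ell)^{-\gamma}\quad(\textit{polynomial}).$$

**(B3)** The step heights are independent, with a common density on $[-B,B]$ whose logarithm is Lipschitz, where $B>1$. Independently, $\sigma^2$ has a positive continuous density on a compact subinterval of $(0,\infty)$ containing $\sigma_0^2$.

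The polynomial probabilities are those of Chipman et al. (2010). The geometric ones come from the contraction theory of Ročková and Saha (2019) and Jeong and Ročková (2023). The compact supports in (B3) correspond to conditions (P2∗) and (P3∗) of Horiguchi and Pratola, and truncated normal heights are allowed.

For a function $g$, let $\bar g$ be its $\pi$-average on each cell. Every $f_0\in\mathcal H^\alpha$ satisfies $\|f_0-\bar f_0\|_\infty\le db^{-\alpha}$.

### 2.2 Shapley effects

For $P\subseteq[d]$, let $E_P$ denote conditional expectation given $X_P$ under $\pi$. The $j$th Shapley effect is

$$S_j(f)=\sum_{P\subseteq[d]\setminus\{j\}}\omega_P\big\{\operatorname{Var}_\pi(E_{P\cup\{j\}}f)-\operatorname{Var}_\pi(E_Pf)\big\},\qquad \omega_P=\frac{|P|!\,(d-|P|-1)!}{d!}.$$

The weights sum to one, and the sets containing any given $i\ne j$ have total weight $1/2$. We assume that this sum is computed exactly for each posterior draw.

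Put $A_j=\sum_P\omega_P(E_{P\cup\{j\}}-E_P)$. This operator is a convex combination of orthogonal projections, and $S_j(f)=\langle f,A_jf\rangle_\pi$. Hence $0\le S_j(f)\le\|f\|_\pi^2$ and

$$S_j(f)-S_j(f_0)=2\langle f-f_0,A_jf_0\rangle_\pi+S_j(f-f_0).\tag{1}$$

Under uniform inputs, cell averaging commutes with every $E_P$. In that case a forest $f$ with $r=f-\bar f_0$ satisfies

$$S_j(f)-S_j(f_0)=2\langle r,A_jf_0\rangle+S_j(r)-S_j(f_0-\bar f_0).\tag{2}$$

### 2.3 Posterior contraction

Because we study worst-case rates, $f_0$ and $\pi$ may depend on $n$. A statement about $f$ holds *a posteriori* if, with probability tending to one, its posterior probability is at least $1-1/n$.

Let

$$\epsilon_n=(\log n/n)^{\alpha/(2\alpha+d)}.$$

In our setting, Corollary 1 of Horiguchi and Pratola gives contraction of $S_j(f)$ at rate $\epsilon_n$ for the geometric prior. Their approximation condition (A6∗) holds over all of $\mathcal H^\alpha$ when

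$$b\gtrsim(n/\log n)^{1/(2\alpha+d)}.\tag{3}$$

## 3 Main results

### 3.1 Dependent inputs

Shapley effects are mainly of interest for dependent inputs, and the result of Horiguchi and Pratola allows dependence. In that generality their rate is exact. Part (a) below restates their bound uniformly, and part (b) is the converse.

**Theorem 1.** *Assume (B1)–(B3) with geometric splitting probabilities, and assume (3).*

*(a) There is a constant $C$ such that, for all sequences $f_0\in\mathcal H^\alpha$ and $\pi$ as in Section 2, a posteriori $\max_j|S_j(f)-S_j(f_0)|\le C\epsilon_n$.*

*(b) For every $\zeta\in(0,1/2]$ there are $c>0$, a sequence $f_0\in\mathcal H^\alpha$, and a sequence of input laws with densities in $[1-\zeta,1+\zeta]$, such that a posteriori*

$$S_d(f)-S_d(f_0)\le-c\,\epsilon_n.$$

### 3.2 Uniform inputs

Under uniform inputs the rate depends on the grid. Define

$$b^*=n^{1/(2\alpha+d-1)},\qquad \rho_n=b^{-2\alpha}+\sqrt{\min(b,b^*)^{d-1}/n}.$$

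**Theorem 2.** *Assume uniform inputs and (B1)–(B3), with either choice of splitting probabilities.*

*(a) For every $n$ there is $f_0\in\mathcal H^\alpha$ with*

$$\mathbb E_0\,\Pi\big\{|S_1(f)-S_1(f_0)|\ge b^{-2\alpha}/96\ \big|\ \mathcal D_n\big\}\ge1/2.$$

*(b) There is a constant $C_*$ with the following property. If $b\ge(\log n)^{C_*}n^{1/(4\alpha+d-1)}$, then for some sequence $f_0\in\mathcal H^\alpha$, a posteriori*

$$S_1(f)-S_1(f_0)\ge(\log n)^{-C_*}\sqrt{\min(b,b^*)^{d-1}/n}.$$

*Consequently, for every grid, the worst-case contraction rate is no faster than $\rho_n$, up to a power of $\log n$.*

The errors in Theorems 1(b) and 2(b) have a fixed sign. Along those sequences the posterior mean has an error of at least the stated order. Equal-tailed credible intervals of any fixed level have coverage tending to zero.

**Theorem 3.** *Assume uniform inputs, $\alpha\in[1/2,1]$, and (B1)–(B3) with polynomial splitting probabilities. There is a constant $C$ such that, for every sequence $f_0\in\mathcal H^\alpha$, a posteriori*

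$$\max_j|S_j(f)-S_j(f_0)|\le C\Big(b^{-2\alpha}+\sqrt{b^{d-1}/n}\Big)\log^4n.$$

The quantity $b^{d-1}$ is the largest number of leaves of one tree that an axis-parallel hyperplane can cut. Up to a logarithm, it bounds the prior cost of adding one jump to a fitted forest. Theorem 2(b) shows that no fixed number of additional trees removes this cost.

For $b\asymp n^\beta$, let $a(\beta)$ be the supremum of the numbers $a$ such that

$$\sup_{f_0\in\mathcal H^\alpha}\mathbb E_0\,\Pi\big\{|S_1(f)-S_1(f_0)|>n^{-a}\mid\mathcal D_n\big\}\to0.$$

**Corollary 1.** *Under the assumptions of Theorem 3,*

$$a(\beta)=\min\Big\{2\alpha\beta,\ \frac{1-(d-1)\beta}{2}\Big\}\qquad\text{for }0<\beta\le\frac1{2\alpha+d-1}.$$

*For larger $\beta$, we have $\alpha/(2\alpha+d)\le a(\beta)\le\alpha/(2\alpha+d-1)$. In particular,*

$$\max_{\beta>0}a(\beta)=\frac{2\alpha}{4\alpha+d-1},\qquad \max_{\beta\ge1/(2\alpha+d)}a(\beta)=\frac{\alpha+1/2}{2\alpha+d}.$$

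The second maximum ranges over the exponents $\beta$ that satisfy (3).

## 4 Examples

The limits above belong to the BART posterior, since other estimators are faster. Under uniform inputs, let $H$ be the kernel of the operator $g\mapsto A_j\bar g$, and consider the standard U-statistic (compare Laurent, 1996)

$$\widehat S_j=\frac1{n(n-1)}\sum_{i\ne i'}Y_iY_{i'}H(X_i,X_{i'}).$$

Its mean is $S_j(\bar f_0)=S_j(f_0)+O(b^{-2\alpha})$. The operator has norm at most one and rank at most $b^d$, so the variance is $O(n^{-1}+b^dn^{-2})$. Taking $b\asymp n^{2/(4\alpha+d)}$ gives the last row of Table 1.

| | Exponent | $\alpha=1,\ d=2$ | $\alpha=1,\ d=4$ |
|---|---|---|---|
| Bound of Horiguchi and Pratola | $\alpha/(2\alpha+d)$ | $1/4$ | $1/6$ |
| BART with $b\asymp b^*$ (finer grids are no better) | $\alpha/(2\alpha+d-1)$ | $1/3$ | $1/5$ |
| BART with the best grid satisfying (3) | $(\alpha+1/2)/(2\alpha+d)$ | $3/8$ | $1/4$ |
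| BART with the best grid | $2\alpha/(4\alpha+d-1)$ | $2/5$ | $2/7$ |
| U-statistic | $\min\{1/2,\ 4\alpha/(4\alpha+d)\}$ | $1/2$ | $1/2$ |

*Table 1: Worst-case rate exponents under the assumptions of Theorem 3. Larger exponents mean faster rates.*

Refining the grid from $n^{1/(2\alpha+d)}$ to $b^*$ intervals leaves the guaranteed $L^2$ rate unchanged, but it makes the Shapley effects polynomially less accurate in the worst case.

## 5 Discussion

Up to logarithms, the rates in Section 3 do not depend on the number of trees. The constants and logarithmic powers in the lower bounds do deteriorate quickly with $T$. The results are therefore asymptotic and do not predict the bias of 200 trees at a practical sample size. They also say nothing about the regime $T\to\infty$ studied by McCartan and Huang (2026).

Several questions remain open. For grids much finer than $b^*$, Corollary 1 locates the exponent only between two values. The improved upper bound is not proved for $\alpha<1/2$, or for geometric splitting probabilities, under which splitting a very deep leaf is too expensive for our argument. Finally, the unfavorable functions change with $n$, as is usual in worst-case analysis, and we have not determined the rate at a fixed function.

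---

# SUPPLEMENTARY MATERIAL

## A Preliminaries for proofs

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$, $T$, $\alpha$, $\sigma_0$ and the constants of the prior. Inequalities are asserted for large $n$, and boundaries of boxes are ignored.

We work on the event $\sum_iY_i^2\le Cn$, which has probability $1-O(1/n)$. On this event, moving $f$ in supremum norm and $\sigma^2$ by $O(1/n)$ changes the log-likelihood by $O(1)$.

### A.1 Test functions

Let $\phi$ be the 1-periodic function that linearly interpolates the values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. It is 4-Lipschitz. At a uniform point of a period its value is uniform on $[-1,1]$, so it has mean $0$ and mean square $1/3$.

Let $s\ge2$, $m\ge1$, $k_0\ge1$ and $1/\theta\ge1$ be powers of two. Put

$$L=s^{2d+1},\qquad k=k_0L^{T+1},\qquad N=\theta s^dk_0m^{d-1},\qquad U=[0,\theta]\times[0,1]^{d-1}.$$

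Assume that $k\le m$ and that $\theta m/L^T$ is an integer. For $t=1,\dots,T$ define

$$g_t(x)=\mathbf 1_U(x)\,\phi(mL^{-t}x_1)\Big\{\prod_{1<i<d}\phi(mx_i)\Big\}\phi(k_0L^tx_d),$$

and set

$$v(x)=\phi(kx_d),\qquad h=s\sum_{t=1}^Tg_t+v.$$

The slab $U$ is tiled by $N/s^d$ *period boxes* of $g_t$. Their side lengths are

$$u_{t,1}=L^t/m,\qquad u_{t,i}=1/m\quad(1<i<d),\qquad u_{t,d}=1/(k_0L^t).$$

We will use amplitudes $\delta>0$ and frequencies $m$ that satisfy

$$s^2\delta m^\alpha\le1\qquad\text{and}\qquad sm\le b.\tag{4}$$

When $s$ exceeds a constant, (4) has two consequences.

**(F1)** *The function $2\delta h$ lies in $\mathcal H^\alpha$.* Each $g_t$ is continuous and all frequencies are at most $m$. Hence $h$ is bounded by $Cs$ and has Hölder constant at most $Csm^\alpha$.

**(F2)** *Some forest with $N$ leaves per tree in $U$ is uniformly within $C\delta$ of $\delta h$ on $U$.* For tree $t$, divide every side of every period box of $g_t$ into $s$ equal parts. Repeated bisection of $U$ at cutpoints produces these $N$ boxes. Give each box the value of $\delta sg_t$ at its center. The function $sg_t$ varies by at most $4d$ on each box, and $|v|\le1$.

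### A.2 Lemmas

The first lemma bounds the size and the error of posterior draws.

**Lemma 1.** *Let $\Lambda=1$ for geometric splitting probabilities and $\Lambda=\log n$ for polynomial ones. Let $f_0\in\mathcal H^\alpha$. Let $f_1$ be a forest on the grid with $N_1$ leaves, depth at most $2+d\log_2b$, and heights in $[-1,1]$. Suppose that $ne_n^2\ge n^{1/6}$ and*

$$e_n^2\ge\frac{N_1\log n}{n}+\|f_1-\bar f_0\|_\pi^2+b^{-4\alpha}.$$

*Then a posteriori $K\le C\Lambda ne_n^2/\log n$ and $\|f-\bar f_0\|_\pi^2\le C\Lambda e_n^2$.*

The second lemma is deterministic. It says that a small forest that approximates $h$ must miss the wave $v$.

**Lemma 2.** *Put $c_0=1/(8d2^d)$. There is $s_0=s_0(d,T)$ such that the following holds for $s\ge s_0$ and $1\le M\le s^{c_0}$. Let $F$ be a sum of $T$ trees with at most $MN$ leaves in total and arbitrary heights. Let $w$ be a bounded function of $x_1$ alone, and put $R=F-w-h$. If $\int_UR^2\le M\theta$, then*

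$$\int_URv\le-\theta/4.$$

The third lemma says that a posterior draw cannot be improved much by moving it toward a coarse step function. For a constant $C_0$, put

$$\varrho=b^{-2\alpha}+\sqrt{b^{d-1}/n},\qquad \kappa_l=2^{l/2}\varrho\log^3n,\qquad B'=(1+B)/2,$$

$$\mathcal G=\big\{K\le C_0n\varrho\log n,\ \ \|f-\bar f_0\|^2\le C_0\varrho\log^2n\big\}.$$

**Lemma 3.** *Make the assumptions of Theorem 3. Let $\psi$ be a nonrandom function with $\|\psi\|_\infty\le B'$ that is constant on the dyadic cubes of side $2^{-l}\ge1/b$. With probability at least $1-C/\log^4n$,*

$$\Pi\big\{f\in\mathcal G,\ \ \langle f-\bar f_0,f-\psi\rangle>\kappa_l\ \big|\ \mathcal D_n\big\}\le n^{-2}.$$

## B Proofs of the lemmas

### B.1 Proof of Lemma 1

We apply the scheme of Ghosal et al. (2000) to binned data. The posterior depends on $X_i$ only through its cell. Let $p_0$ be the true density of the pair (cell, response), let $p_{f,\sigma}$ be its density under the model, and put $p_1=p_{f_1,\sigma_0}$.

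*The denominator.* Let $X$ and $X'$ have law $\pi$, share a cell, and be independent given that cell. Put $D=(f_0-f_1)(X)$ and $D'=(f_0-f_1)(X')$. These variables are bounded, so a Gaussian integral gives

$$\int\frac{p_0^2}{p_1}=\mathbb E\exp(DD'/\sigma_0^2)\le1+\sigma_0^{-2}\|\bar f_0-f_1\|_\pi^2+C\,\mathbb ED^4\le1+Ce_n^2.$$

By Markov's inequality, $\prod_i(p_1/p_0)\ge\exp(-Cne_n^2)$ with probability tending to one.

When $\min_j\eta_j\ge1/(2d)$, each split of $f_1$ has prior probability at least $n^{-C}$. Each leaf contributes a factor of at least $1-\nu$. The prior therefore gives mass at least $n^{-CN_1}$ to the parameters that have the trees of $f_1$, with heights and variance within $1/n$ of those of $(f_1,\sigma_0^2)$. Hence, with probability tending to one,

$$\int\prod_i(p_{f,\sigma}/p_0)\,d\Pi\ge\exp(-C_1ne_n^2).\tag{5}$$

*The number of leaves.* A tree with at least $J\ge2$ splits contains a connected set of $J$ split nodes that includes the root. There are at most $4^J$ such sets. In each one, at least $J/2$ nodes have depth at least $\ell=\lfloor\log_2(J/2)\rfloor$. The prior probability of at least $J$ splits is thus at most $(16q_\ell)^{J/2}$. For $J\ge n^{1/7}$, this is at most $\exp(-cJ\log n/\Lambda)$.

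Take $K_n=C_2\Lambda ne_n^2/\log n$ with $C_2$ large. Then $\Pi(K>K_n)\le\exp\{-(C_1+2)ne_n^2\}$. Likelihood ratios have mean one, so Markov's inequality and (5) give $\Pi(K>K_n\mid\mathcal D_n)\le\exp(-ne_n^2)$ with probability tending to one.

*The error.* Given the cell, the response has mean $f$ under $p_{f,\sigma}$ and mean $\bar f_0$ under $p_0$. Its second moment is bounded under both. The Cauchy–Schwarz inequality in each cell gives

$$\|f-\bar f_0\|_\pi^2\le C\int\big(\sqrt{p_{f,\sigma}}-\sqrt{p_0}\big)^2.$$

Consequently $\mathbb E_0\prod_i(p_{f,\sigma}/p_0)^{1/2}\le\exp(-cn\|f-\bar f_0\|_\pi^2)$.

The set of parameters with $K\le K_n$ and $\|f-\bar f_0\|_\pi^2>C_3\Lambda e_n^2$ contains a $1/n$-net, in supremum norm, of size at most $n^{CK_n}=\exp(CC_2\Lambda ne_n^2)$. Take $C_3$ large. By Markov's inequality and a union bound, with probability tending to one the likelihood ratio is at most $\exp\{-(C_1+1)ne_n^2\}$ on the whole set. Together with (5), this proves the lemma. ∎

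### B.2 Proof of Lemma 2

Replace each leaf by its intersection with $U$. Probabilities refer to a uniform point $x\in U$, so $\mathbb ER^2\le M$. Let $Q_t(x)$ be the period box of $g_t$ that contains $x$. A leaf *spans* a box in direction $i$ if the leaf's $i$th side contains the box's $i$th side.

*Step 1: each oscillation needs a tree.* Let $G_t$ be the set of $x$ such that, in every tree, the leaf containing $x$ spans $Q_t(x)$ in some direction. We claim that

$$\mathbb P(G_t)\le Cs^{-2c_0}.\tag{6}$$

Assign one spanning direction to each tree at each point of $G_t$. The resulting list of $T$ directions is constant on a set $G\subseteq G_t$ with $\mathbb P(G)\ge d^{-T}\mathbb P(G_t)$.

Choose a period box of $g_t$ uniformly, and choose two independent uniform points $x^0,x^1$ in it. For $z\in\{0,1\}^d$ define the corner $x^z=(x_1^{z_1},\dots,x_d^{z_d})$, which is uniform on $U$. For any function $g$, put

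$$\Delta g=\sum_z(-1)^{z_1+\dots+z_d}g(x^z).$$

All $2^d$ corners lie in $G$ with probability at least $\mathbb P(G)^{2^d}$. This is the classical box-counting inequality (compare Erdős, 1964). It follows by applying Cauchy–Schwarz once in each coordinate, and then Jensen's inequality to the choice of period box.

Suppose that all corners lie in $G$. Each tree then takes equal values at any two corners that differ only in its assigned direction, so $\Delta F=0$. Also $\Delta w=\Delta v=0$, because $d\ge2$. Therefore

$$\Delta g_t=-s^{-1}\Delta R-\sum_{t'\ne t}\Delta g_{t'}.\tag{7}$$

We bound the probability of (7). On a period box of $g_t$, the first factor of $g_{t'}$ varies by at most $4/L$ if $t'>t$, and the last factor does so if $t'<t$. Thus $|\Delta g_{t'}|\le C/L$. The right side of (7) has expected absolute value at most $C\sqrt M/s\le Cs^{-1/2}$. Its absolute value therefore exceeds $s^{-1/4}$ with probability at most $Cs^{-1/4}$.

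The left side of (7) is a product of $d$ differences of independent uniform variables on $[-1,1]$. Its absolute value is at most $s^{-1/4}$ with probability at most $ds^{-1/(4d)}$. Hence $\mathbb P(G)^{2^d}\le Cs^{-1/(4d)}$, which proves (6).

*Step 2: every tree is occupied.* Put $V=s^d/(Lk_0m^{d-1})$. Call $x$ *exceptional* if at least one of the following holds.

1. The point $x$ lies in some $G_t$.
2. For some leaf containing $x$, some direction $i$, and some $u\in\{u_{1,i},\dots,u_{T,i},1/k\}$, the leaf's $i$th side is longer than $su$ and $x_i$ is within $u$ of one of its endpoints.
3. Some leaf containing $x$ has volume at most $V$.

For each tree, direction and length $u$, the second event has probability at most $2/s$. The third event has probability at most $MNV/\theta=M/s$. By (6), exceptional points have probability at most $Cs^{-2c_0}$.

Let $x$ be nonexceptional. For each $t$ there is a tree $\iota(t)$ whose leaf at $x$ spans $Q_t(x)$ in no direction. In each direction $i$, the coordinate $x_i$ is then within $u_{t,i}$ of an endpoint of that leaf. Since the second event fails, the leaf's $i$th side has length at most $su_{t,i}$.

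Suppose that $\iota(t)=\iota(t')$ for some $t<t'$. The common leaf would have volume at most

$$s^d\cdot\frac{L^t}{m}\cdot\frac1{m^{d-2}}\cdot\frac1{k_0L^{t'}}\le V,$$

which is excluded. Hence $\iota$ is injective, so its range contains all $T$ trees.

In every tree, the first $d-1$ side lengths of the leaf at $x$ therefore have product at most $s^{d-1}L^T/m^{d-1}$. The leaf's volume exceeds $V$, so its last side is longer than $s/(k_0L^{T+1})=s/k$. Since the second event fails, $x_d$ is more than $1/k$ from both endpoints of that side. It follows that $F$ is constant on the segment through $x$, in direction $d$, that forms one period $[i/k,(i+1)/k]$ of $v$.

*Step 3: the wave is missed.* These period segments partition $U$. Let $\mathcal N$ be the union of the segments on which $F$ is not constant. Step 2 gives $\mathbb P(\mathcal N)\le Cs^{-2c_0}$.

On any other segment, $F$ and $w$ are constant and $s\sum_tg_t$ varies by at most $4Ts/L$. The average of $Rv$ over that segment is thus at most $-1/3+4Ts/L$. Applying Cauchy–Schwarz on $\mathcal N$ gives

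$$\mathbb E(Rv)\le-\frac{1-\mathbb P(\mathcal N)}3+\frac{4Ts}{L}+\sqrt{M\,\mathbb P(\mathcal N)}\le-\frac13+Cs^{-c_0/2}.$$

This is at most $-1/4$ for large $s$. ∎

### B.3 Proof of Lemma 3

The proof is a change of variables in the spirit of Castillo and Rousseau (2015). Here the change must also alter a tree and respect the bounded support of the heights. Write $r=f-\bar f_0$ and $\kappa=\kappa_l$, and let $\mathcal B$ be the event in the lemma. We may assume that $\kappa\le C$, since otherwise $\mathcal B$ is empty.

*Step 1: the gain in likelihood.* Define

$$Z(f)=\frac1n\sum_i\{Y_i-f(X_i)\}(f-\psi)(X_i).$$

Because $f-\psi$ is constant on cells, $\mathbb E_0Z(f)=-\langle r,f-\psi\rangle$. The variable $Z(\bar f_0)$ has mean zero and variance at most $C/n\le C\varrho^2$. Hence $|Z(\bar f_0)|\le\varrho\log^2n$ with probability at least $1-C/\log^4n$.

The summands of $Z(f)-Z(\bar f_0)$ are $r(X_i)\{Y_i-(f+\bar f_0-\psi)(X_i)\}$. They are bounded in absolute value by $C|r(X_i)|(1+|\varepsilon_i|)$. By Bernstein's inequality, their average is within $C(\|r\|\sqrt{y/n}+y/n)$ of its mean, except with probability $2\exp(-y)$.

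The set $\mathcal G$ contains a $1/n$-net in supremum norm whose size has logarithm at most $Cn\varrho\log^2n$. Take $y$ to be twice this bound. Then, with probability at least $1-C/\log^4n$,

$$\sup_{f\in\mathcal G}\big|Z(f)+\langle r,f-\psi\rangle\big|\le C\varrho\log^2n\le\kappa/2.$$

Work on this event. Let $\lambda=c\kappa\le1/2$ with $c$ small, and put $f'=(1-\lambda)f+\lambda\psi$. For $f\in\mathcal B$, the residual sums of squares satisfy

$$\operatorname{RSS}(f')-\operatorname{RSS}(f)\le2\lambda nZ(f)+C\lambda^2n\le-cn\kappa^2.\tag{8}$$

*Step 2: the cost of refining a tree.* Let $\mathcal E$ denote the $T$ trees without their heights. Form $\mathcal E'$ by cutting each leaf of the first tree along the hyperplanes of the grid of side $2^{-l}$, in a fixed order.

Every piece of a leaf that is cut contains a cell adjacent to one of these hyperplanes. The number $J$ of new splits therefore satisfies

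$$J\le J_l:=2d\,2^lb^{d-1}.$$

The structure $\mathcal E$ is recovered from $\mathcal E'$ by listing the new splits. Hence each $\mathcal E'$ has at most $n^{CJ_l}$ preimages.

Let $W_{\mathcal E}(\eta)$ be the prior probability of $\mathcal E$ given $\eta$, and let $\eta^*$ maximize it. This probability is a product of at most $2Tb^d$ nonnegative affine functions of $\eta$, one for each node. Consider the vectors

$$\eta=(1-b^{-d})\eta^*+b^{-d}\eta',$$

where $\eta'$ is a probability vector with $\min_j\eta_j'\ge1/(2d)$. They form a set of Dirichlet probability at least $n^{-C}$. On this set, $W_{\mathcal E}(\eta)\ge cW_{\mathcal E}(\eta^*)\ge c\,\Pi(\mathcal E)$.

A new split at depth $\ell$ in coordinate $j$ multiplies the probability by at least $q_\ell\eta_j(1-\nu)^2/b$. This factor is at least $n^{-C}$, because $\ell\le db$ and the splitting probabilities are polynomial. Therefore

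$$\Pi(\mathcal E')\ge n^{-CJ_l}\,\Pi(\mathcal E).\tag{9}$$

*Step 3: the cost of changing the heights.* The function $\psi$ is constant on each leaf of the refined first tree. Give such a leaf the height $(1-\lambda)\mu+\lambda\psi$, where $\mu$ is the height of the original leaf. Multiply the heights of all other trees by $1-\lambda$. The resulting forest equals $f'$.

In each leaf that was cut, keep the height of one designated piece. Add free increments $z\in[0,1/n]^J$ to the heights of the other pieces. All heights remain in $[-B,B]$, because $\lambda(B-B')\ge1/n$. The increments change the log-likelihood by $O(1)$.

The map from the original heights and $z$ to the new heights is affine and injective, with Jacobian $(1-\lambda)^K$. Each of the $K$ original heights moves by at most $2B\lambda$. By (B3), the new prior density is at least $c^J\exp(-C\lambda K)$ times the old one. The increments range over a set of volume $n^{-J}$.

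Apply this change of variables to the integral of the likelihood over $\mathcal B$, for each $\mathcal E$ and $\sigma^2$. Then sum over $\mathcal E$ and integrate over $\sigma^2$. By (8), (9) and the bound on preimages,

$$\Pi(\mathcal B\mid\mathcal D_n)\le\exp\big(-cn\kappa^2+C\kappa\,n\varrho\log n+CJ_l\log n\big).$$

We have $J_l\le C2^ln\varrho^2$, so both positive terms are $o(n\kappa^2)$, uniformly in $l$. Since $n\kappa^2\ge\log^6n$, the lemma follows. ∎

## C Proofs of results in main text

### C.1 Proof of Theorem 1

*Part (a).* By (3), there is a power of two $b_0\le b$ with $b_0\asymp(n/\log n)^{1/(2\alpha+d)}$. Approximate $f_0$ by one tree on the grid of side $1/b_0$, and set the other trees to zero. Lemma 1 applies with $e_n\asymp\epsilon_n$. Since $\|f_0-\bar f_0\|_\infty\lesssim\epsilon_n$, it gives $\|f-f_0\|_\pi\lesssim\sqrt\Lambda\,\epsilon_n$ a posteriori. Now use (1) and $\Lambda=1$.

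*Part (b).* Use the functions of Section A.1 with $\theta=1$ and $k_0=m/L^{T+1}$, so that $k=m$. The number $s$ is a large constant, chosen below. Set $\delta^2=N\log n/n$, and let $m$ be the largest power of two that satisfies (4). By (3),

$$m\asymp(n/\log n)^{1/(2\alpha+d)},\qquad\delta\asymp\epsilon_n,$$

with constants that depend on $s$. In particular, $m\delta$ is bounded away from zero. Choose a constant $\tau\in(0,1/8]$ with $\tau L\le m\delta$, and put

$$w(x)=\tau\phi(x_1),\qquad f_0=w+\delta h.$$

By (F1), $f_0\in\mathcal H^\alpha$. Let $\pi$ have density $1+\zeta'\phi(x_1)v(x)$, where the constant $\zeta'\in(0,\zeta]$ is also chosen below.

Take the forest of (F2). On each leaf of its first tree, $w$ varies by at most $4\tau L/(sm)\le4\delta$. Adding the central values of $w$ to that tree gives a forest $f_1$ with $TN$ leaves and $\|f_1-f_0\|_\infty\le C\delta$. Since $f_1$ is constant on cells, $\bar f_0$ is also uniformly within $C\delta$ of both $f_1$ and $f_0$.

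We have $b^{-4\alpha}=o(\delta^2)$, so Lemma 1 applies with $e_n=C\delta$. A posteriori,

$$K\le MN,\qquad\|f-f_0\|^2\le M\delta^2,$$

where the constant $M\ge1$ does not depend on $s$, $\tau$ or $\zeta'$. Now fix $s\ge s_0$ large enough for (F1) and with $s^{c_0}\ge M$. Also fix $\zeta'\le1/(8\sqrt M)$.

Lemma 2, applied to $f/\delta$ and $w/\delta$, gives $\langle f-f_0,v\rangle\le-\delta/4$. Hence

$$\langle f-f_0,v\rangle_\pi\le-\delta/4+\zeta'\sqrt M\,\delta\le-\delta/8.$$

It remains to compute $A_dw$. Let $P\subseteq[d-1]$. If $1\in P$, then $E_{P\cup\{d\}}w=E_Pw=w$. If $1\notin P$, then $E_Pw=0$ and $E_{P\cup\{d\}}w=\tau\zeta'v/3$. Thus $A_dw=\tau\zeta'v/6$, and (1) gives

$$S_d(f)-S_d(f_0)=\frac{\tau\zeta'}3\langle f-f_0,v\rangle_\pi+O(\delta^2)\le-\frac{\tau\zeta'\delta}{24}+O(\delta^2).$$

Since $\delta\asymp\epsilon_n$, the proof is complete. ∎

### C.2 Proof of Theorem 2

*Part (a).* The functions $\frac14b^{-\alpha}\phi(bx_1)$ and $\frac14b^{-\alpha}\phi(bx_2)$ lie in $\mathcal H^\alpha$. Their first Shapley effects are $b^{-2\alpha}/48$ and $0$. They give the same law to the pair (cell, response), and hence the same law to the posterior. Every real number is at least $b^{-2\alpha}/96$ from one of the two Shapley effects. The two expected posterior probabilities therefore sum to at least one.

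*Part (b), Step 1: the function.* Put $M=\log^4n$, and let $s$ be the smallest power of two with $s^{c_0}\ge M$. Use Section A.1 with $k_0=1$ and $\theta=1/s$. Set

$$b'=sm,\qquad N=(b')^{d-1},\qquad \theta\delta^2=N/n,\qquad\tau=1/(s^2k),$$

where $m$ is the largest power of two that satisfies (4).

The numbers $s$, $k$ and $1/\tau$ are bounded by powers of $\log n$. Up to such powers, $m$ equals $\min(b,b^*)$. Thus $\delta$ is polynomially small, and for some constant $C_4$,

$$\tau\theta\delta\ge(\log n)^{-C_4}\sqrt{\min(b,b^*)^{d-1}/n}.\tag{10}$$

If $C_*$ is large enough, the assumption on $b$ then gives

$$b^{-2\alpha}=o(\tau\theta\delta).\tag{11}$$

Define

$$\chi(x)=\min\{1,4k(x_1-\theta)_+\},\qquad g_*=\operatorname{sign}(v)\min(\chi,|v|),\qquad f_0=\tau g_*+\delta h.$$

The function $g_*$ vanishes on $U$ and equals $v$ where $x_1\ge\theta+1/(4k)$. The *strip* between these regions has width $1/(4k)\le\theta^2$. The function $\tau g_*$ is $4/s^2$-Lipschitz in each coordinate, so (F1) gives $f_0\in\mathcal H^\alpha$.

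*Step 2: an approximating forest.* On $U$, let $f_1$ be the forest of (F2). Both $|f_1-\bar f_0|$ and $|f_0-\bar f_0|$ are then at most $C\delta$ on $U$. Outside $U$, give every tree except the first a single leaf of height zero. Beyond the strip, let the first tree average $f_0=(\tau+\delta)v$ over $b'$ equal intervals of $x_d$.

On the strip, let the first tree equal the averages of $\tau g_*$ on the grid of side $1/b'$. To count the leaves needed, divide the strip into $4k$ squares in the $(x_1,x_d)$-plane. On each square, $g_*=\pm\min(y_1,y_2)$ in rescaled and possibly reflected coordinates. On the two off-diagonal quadrants this function depends on one coordinate only. On the two diagonal quadrants it has the original form, up to scale and an additive constant.

The averages on an $l\times l$ array can therefore be represented with $\mathcal L(l)$ leaves, where $\mathcal L(1)=1$ and $\mathcal L(l)=2\mathcal L(l/2)+l$. This gives $\mathcal L(l)=l(1+\log_2l)$. Taking $l=b'/(4k)$ shows that the strip needs at most $b'(1+\log_2b')$ leaves. In total, $f_1$ has at most $CN\log n$ leaves and depth at most $2+d\log_2b$.

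Omitting $\delta v$ on the strip causes squared error at most $\theta^2\delta^2$. If $b'=b$, there is no other error relative to $\bar f_0$ outside $U$. If $b'<b$, the maximality of $m$ gives $s^2\delta m^\alpha\ge c$. The remaining error is then uniformly at most

$$C(\tau+\delta)k/b'\le C/(s^3m)\le C\delta/s.$$

In both cases $\|f_1-\bar f_0\|^2\le C\theta\delta^2$.

*Step 3: the posterior misses the wave.* We have $N\ge n^{1/6}$, because $(d-1)/(4\alpha+d-1)\ge1/5$. By (11), Lemma 1 applies with $e_n^2=C\theta\delta^2\log^2n$. Writing $r=f-\bar f_0$, we obtain a posteriori

$$K\le MN,\qquad\|r\|^2\le M\theta\delta^2,\qquad\int_U(f-f_0)^2\le M\theta\delta^2.$$

Lemma 2 with $F=f/\delta$ and $w=0$ gives $\int_U(f-f_0)v\le-\theta\delta/4$. Moreover,

$$\Big|\int_U(f_0-\bar f_0)v\Big|=\Big|\int_U(f_0-\bar f_0)(v-\bar v)\Big|\le C\theta\delta k/b=o(\theta\delta).$$

Hence $\int_Urv\le-\theta\delta/5$.

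*Step 4: the Shapley effect.* The function $g_*$ depends only on $(x_1,x_d)$ and integrates to zero in $x_d$. Only sets $P$ that contain $d$ contribute to $A_1g_*$, so

$$2A_1g_*=g_*-\int_0^1g_*\,dx_1.$$

We have $\|g_*-v\mathbf 1_{U^c}\|\le\theta$ and $\big|\int_0^1 g_*\,dx_1-v\big|\le2\theta$. Thus $\|2A_1g_*+v\mathbf 1_U\|\le3\theta$. By (2) and $S_1(r)\ge0$,

$$S_1(f)-S_1(f_0)\ge\frac{\tau\theta\delta}5-3\tau\theta\|r\|-2\delta\|h\|\,\|r\|-d^2b^{-2\alpha}.$$

Here $\|r\|\le\delta\sqrt{M/s}=o(\delta)$ and $\delta\|h\|\le Cs\delta=o(\tau\theta)$. By (11), the right side is at least $\tau\theta\delta/6$. Inequality (10) now proves (b).

Finally, when the condition on $b$ in (b) fails, $\rho_n$ is at most $b^{-2\alpha}$ times a power of $\log n$. Parts (a) and (b) together therefore give the last assertion. ∎

### C.3 Proof of Theorem 3

Let $b_0$ be the largest power of two not exceeding $\min(b,n^{1/(2\alpha+d)})$. Let $f_1$ use one tree to average $f_0$ on the grid of side $1/b_0$. Since $\alpha\ge1/2$, we have $b_0^{d+1}\le n$, and so

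$$b_0^d/n\le\sqrt{b_0^{d-1}/n}\le\varrho.$$

If $b_0=b$, then $f_1=\bar f_0$. Otherwise $\|f_1-\bar f_0\|^2\le Cb_0^{-2\alpha}\le Cb_0^d/n$. Lemma 1 with $e_n^2=C\varrho\log n$ shows that $f\in\mathcal G$ a posteriori, for a suitable $C_0$. Its proof bounds the exceptional posterior mass by $2\exp(-ne_n^2)\le n^{-2}$.

Let $u$ be any of the functions $f_0,A_1f_0,\dots,A_df_0$. Under uniform inputs each $E_P$ maps $\mathcal H^\alpha$ into itself, so $u/2\in\mathcal H^\alpha$. Let $u_l$ average $u$ on the dyadic cubes of side $2^{-l}$. Then $\|u_l-u_{l-1}\|_\infty\le C2^{-\alpha l}$.

Fix a constant $l_0$ such that $\sum_{l>l_0}\|u_l-u_{l-1}\|_\infty\le(B'-1)/2$ for all these functions. We may assume that $2^{l_0}\le b$, since otherwise $\varrho\ge c$ and the theorem is trivial. Then

$$\bar u=u_{l_0}+\sum_{l_0<l\le\log_2b}(u_l-u_{l-1}).$$

For each nonzero term $\psi$ of these expansions, apply Lemma 3 to the two functions $\pm B'\psi/\|\psi\|_\infty$. There are $O(\log n)$ applications, so the resulting inequalities hold simultaneously a posteriori.

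Put $r=f-\bar f_0$ and $\xi=|\langle r,f_0\rangle|$. We have $\langle r,f\rangle=\|r\|^2+\langle r,f_0\rangle\ge-\xi$. For a term $\psi$ at level $l$, the two inequalities from Lemma 3 therefore give

$$|\langle r,\psi\rangle|\le\|\psi\|_\infty(\kappa_l+\xi)/B'.$$

Sum over the terms, using $\langle r,u\rangle=\langle r,\bar u\rangle$ and $2^{-\alpha l}\kappa_l\le\varrho\log^3n$. This yields

$$|\langle r,u\rangle|\le\frac{\|u\|_\infty+(B'-1)/2}{B'}\,\xi+C\varrho\log^4n.\tag{12}$$

For $u=f_0$, the left side of (12) is $\xi$, and the coefficient of $\xi$ on the right is at most $(B'+1)/(2B')<1$. Hence $\xi\le C\varrho\log^4n$. Taking $u=A_jf_0$ in (12) then gives $|\langle r,A_jf_0\rangle|\le C\varrho\log^4n$.

The other two terms of (2) are bounded in absolute value by $\|r\|^2\le C_0\varrho\log^2n$ and by $d^2b^{-2\alpha}$. This proves the theorem. ∎

### C.4 Proof of Corollary 1

Theorem 3 holds for every sequence in $\mathcal H^\alpha$, and hence uniformly over $\mathcal H^\alpha$. For $\beta\le1/(2\alpha+d-1)$, it matches Theorem 2 up to logarithms, which gives the formula for $a(\beta)$.

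For larger $\beta$, Theorem 2(b) gives $a(\beta)\le\alpha/(2\alpha+d-1)$. The proof of Theorem 1(a), with $\Lambda=\log n$, gives $a(\beta)\ge\alpha/(2\alpha+d)$.

The increasing and decreasing branches of the formula meet at $\beta=1/(4\alpha+d-1)$, which gives the first maximum. Since $\alpha\ge1/2$, this value of $\beta$ is at most $1/(2\alpha+d)$. The second maximum is therefore attained at $\beta=1/(2\alpha+d)$. ∎
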